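# Transmit Power Cannot Replace Bandwidth in Private Wireless Federated Learning: A Double-Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation for private federated learning (FL) usually treats power, bandwidth and time as interchangeable through Shannon's formula. We show that differential privacy (DP) changes this exchange rate. Consider $K$ devices with $d$-dimensional data and no shared secret keys. They use a fast Rayleigh fading uplink $\ell$ times at total power $P$, and the untrusted server knows every channel gain. We prove that if $\ell\le c\,d/\log\log P$, then any $(\epsilon,\delta)$-DP protocol with small constant error needs $\Omega(d/\epsilon^2)$ devices, as many as local DP does. The bound covers arbitrary quantizers, noise laws and channel codes. It also covers any number of training rounds with unlimited feedback, provided that devices draw fresh randomness in each round. The threshold is tight: a new mechanism attains any fixed accuracy with $O(d/\log\log P)$ channel uses and $\sqrt d/\epsilon$ devices, up to logarithmic factors. Thus the required power is doubly exponential in $d/\ell$, whereas without privacy it is at most singly exponential. The converse rests on a general reduction from a fading multiple-access channel to orthogonal links. The reduction also shows that keyless secure summation has zero degrees of freedom.

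**Index Terms.** Differential privacy, federated learning, fading multiple-access channel, communication resources, over-the-air computation.

## I. Introduction

In FL, mobile devices train a common model by sending updates to an edge server. The updates are long, so they strain the uplink. They are also sensitive, so they must be randomized before the server sees them.

To handle both problems, Agarwal et al. [2] combined quantization with Binomial noise. Nguyen et al. [1] placed this mechanism on a wireless uplink and jointly optimized the quantizer, the noise and the transmit power. Two features of their formulation motivate this paper. Its privacy condition pools the noise of all $K$ devices. Its radio resources enter only through a Shannon capacity constraint, so that more power can make up for less bandwidth or time. We ask whether any scheme can have both features.

Pooling matters because it determines how many devices are needed. If each device protects itself alone (local DP), constant accuracy requires on the order of $d/\epsilon^2$ devices [3]. With a trusted server, about $\sqrt d/\epsilon$ devices are necessary and sufficient [4]. Secure aggregation [5], shuffling [6] and correlated noise [7] recover the smaller number, but they need secret keys or a trusted intermediary.

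The wireless channel offers a keyless alternative, because it adds the transmitted signals [8]. Seif et al. [9] and Liu and Simeone [10] used this addition to amplify privacy, and Vatedka et al. [11] used it for secure summation. These schemes assume that the transmitters can align their gains. Noncoherent aggregation [12] avoids that assumption, but it spends at least one channel use per coordinate.

Known converses do not say whether power can remove this bandwidth cost. The bounds for over-the-air estimation and optimization [13]–[15] involve $\ell\log(1+P)$. Davoodi and Jafar [16] showed that signal alignment fails when transmitters know the gains only to finite precision, and Chan and Jafar [17] applied their method to confidential messages. These two works concern message rates. Lapidoth and Moser [18] proved a $\log\log P$ capacity law for a receiver that does *not* know the gains. Our server knows them, and its channel has capacity of order $\log P$.

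We show that privacy brings the double logarithm back. Our contributions are as follows.

- We reduce a fading uplink to orthogonal links, at a cost of $O(\log\log P)$ nats per channel use. The reduction applies to every task and input distribution (Theorem 1).
- We prove that below $c\,d/\log\log P$ channel uses, pooling noise does not reduce the number of devices needed. When each device transmits in one round, the error is at least the local DP rate, which is $K$ times the trusted-server rate (Theorems 2 and 3).
- We give a mechanism that matches this threshold up to a constant factor for every fixed accuracy. It encodes data in the order of magnitude of anonymous pulses (Theorem 4).

Section II presents the model and the reduction. Section III formulates and solves the resource problem. Section IV discusses the results, and Section V concludes. Proofs are in the appendices. Logarithms are natural unless a base is shown.

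## II. System Model and Information Analysis

### A. Federated Learning over a Fading Uplink

Device $k\in\{1,\dots,K\}$ holds $x_k\in[-1,1]^d$ and has loss $f_k(w)=\frac12\|w-x_k\|^2$. The average loss has gradient $w-\bar x$, where $\bar x=\frac1K\sum_kx_k$. Reaching a small gradient is therefore the same as estimating $\bar x$. Our lower bounds apply to the whole training process for this smooth, strongly convex problem.

Training uses $\ell$ slots, where $\ell$ is the total time–bandwidth product. The slots are divided in advance into $J$ consecutive rounds. In slot $t$ the devices transmit $S_t=(S_{1,t},\dots,S_{K,t})\in\mathbb C^K$, and the server receives

$$Y_t=\sum_{k=1}^Kh_{k,t}S_{k,t}+Z_t,\qquad h_t=m_t+\tilde h_t. \tag{1}$$

The variables $Z_t\sim\mathcal{CN}(0,1)$ and $\tilde h_t\sim\mathcal{CN}(0,I_K)$ are all independent. The predictable part $m_t$ is any function of earlier gains and of public randomness $V_0$, subject to $\sum_t\mathbb E\|m_t\|^2\le\ell\kappa$. Independent Rayleigh fading is the case $\kappa=0$. Gains that can be predicted with relative error $\eta$ correspond to $\kappa\approx K/\eta^2$.

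The server's view $V_j$ after round $j$ consists of $V_0$ and all gains and outputs so far. We write $V=V_J$.

A *protocol* works as follows. In round $j$, each device draws its block of symbols from a law that depends only on its input and on $V_{j-1}$. It uses fresh randomness, independent of the other devices. For every input, $\sum_t\mathbb E\|S_t\|^2\le\ell P$, where $P>0$.

This definition permits unlimited downlink feedback, and it includes every non-interactive scheme without secret keys. A protocol is *single-pass* if the server, based on its view, schedules each device in at most one round.

### B. Privacy and Accuracy

A protocol is $(\epsilon,\delta)$-DP if

$$\Pr(V\in E\mid x)\le e^\epsilon\Pr(V\in E\mid x')+\delta$$

for every event $E$ and all inputs $x,x'$ that differ at one device. The error of the server's output $\hat x(V)$ is

$$\mathrm{Err}=\sup_x\frac1d\,\mathbb E\|\hat x-\bar x\|^2 .$$

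The quantity that will replace Shannon capacity is

$$L=2+\log(1+\kappa)+\log\big(2+\log(1+P)\big). \tag{2}$$

### C. Reduction to Orthogonal Access

We compare (1) with an imaginary uplink on which every device has its own Gaussian link. Put $\Lambda=\lceil\log(1+P)\rceil$. Let $c_r=e^{-r/2}$ for $0\le r<\Lambda$, and let $c_\Lambda=0$. Given levels $R_t\in\{0,\dots,\Lambda\}$, define

$$W_{k,t}=c_{R_t}S_{k,t}+N_{k,t},\qquad O=(R,W), \tag{3}$$

where the $N_{k,t}$ are fresh independent $\mathcal{CN}(0,1)$ variables.

**Lemma 1 (One Round).** *Consider $n$ slots of (1). Let $(\theta,S)$ have any joint law, be independent of $(h,Z)$, and satisfy $\mathbb E\|S\|^2<\infty$. There is a function $R=R(\theta,S)$ such that*

$$\begin{aligned}I(\theta;Y\mid h,O)+I(S;O\mid\theta,h,Y)\le{}&\sum_t\mathbb E\log(1+\|m_t\|^2)+n\big(3\log(\Lambda+1)+5.4\big)\\&+\tfrac1{16}\big(I(\theta;O)+e^{-\Lambda}\mathbb E\|S\|^2\big).\end{aligned}$$

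*Proof.* See Appendix A.

The bound on the first term says that $O$ contains nearly all that the channel output reveals about $\theta$. The bound on the second says that $O$ reveals little more about the signals than the output and $\theta$ already do.

Call a family of probability laws $Q_u$, indexed by $u=(u_1,\dots,u_K)$, *separable* if it has densities

$$Q_u(f)=\prod_k\varphi_k(f,u_k)$$

with respect to one measure, where each $\varphi_k(f,\cdot)$ is positive and bounded. Transcripts of orthogonal Gaussian links have this form.

**Theorem 1 (Reduction to Orthogonal Access).** *Run a protocol on random inputs $U=(U_1,\dots,U_K)$ from any standard Borel alphabet. Let $\theta$ be jointly distributed with $U$, with $I(\theta;U)<\infty$. Assume that $(\theta,U)$ is independent of the channel and of the protocol's randomness. Then there are an enlarged view $F$ containing $V$ and a separable family $Q_u$ such that $I(\theta;F)<\infty$ and*

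$$\max\Big\{I(U;F\mid\theta),\ \mathbb E\,\mathrm{KL}(P_{F\mid\theta,U}\,\|\,Q_U)\Big\}\le\Delta,$$

*where $\Delta=I(U;V\mid\theta)+4\ell L+\frac1{16}I(\theta;F)$.*

*Proof.* See Appendix B.

Separability is the standard source of lower bounds for distributed estimation [19]. Here it holds only approximately, so we need an argument that tolerates the error $\Delta$. Reverse hypercontractivity provides one.

**Theorem 2 (Learning Forces Leakage).** *Let $\theta\sim\mathcal N(0,I_d)$. Given $\theta$, let $U_1,\dots,U_K$ be independent $\mathcal N(\theta,I_d)$ vectors. Every protocol run on $U$ satisfies*

$$I(\theta;V)\le0.63\,d+3\,I(U;V\mid\theta)+10\,\ell L .$$

*Proof.* See Appendix C.

Hence a server that learns the population parameter accurately must either use $\Omega(d/L)$ slots or learn $\Omega(d)$ nats about the devices' individual deviations from it.

## III. Problem Formulation and Solutions

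For a target error $D$, we minimize the time–bandwidth product over all protocols of power $P$:

$$(\Phi):\qquad\ell^*=\min\ \ell\quad\text{s.t.}\quad\text{the protocol is }(\epsilon,\delta)\text{-DP and }\mathrm{Err}\le D .$$

### A. Lower Bound

**Theorem 3 (Collapse to Local Privacy).** *Let $K,d\ge5000$, $0<\epsilon\le1$ and $\delta\le K^{-2}$. If $\ell L\le d/100$, every $(\epsilon,\delta)$-DP protocol satisfies*

$$\mathrm{Err}\ge\frac1{100}\min\Big\{1,\frac d{26K\epsilon^2}\Big\}^2. \tag{4}$$

*If the protocol is single-pass, then*

$$\mathrm{Err}\ge\frac1{100}\min\Big\{1,\frac d{25K\epsilon^2}\Big\}. \tag{5}$$

*Proof.* See Appendix D.

The rate in (5) cannot be improved, because ordinary randomized response attains it.

**Proposition 1 (The Local Rate in One Slot).** *Let $\kappa=0$, $0<\epsilon\le1$ and $P=K^22^K$, so that $L=O(\log K)$. One slot suffices for an $(\epsilon,0)$-DP protocol with $\mathrm{Err}=O(\min\{1,d/(K\epsilon^2)\})$.*

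*Proof.* See Appendix F.

### B. A Matching Mechanism

A server that knows the gains can recognize the sender of a finely modulated symbol. However, a gain typically changes the logarithm of an amplitude by only $O(1)$. The order of magnitude of a pulse therefore survives the channel and says little about its sender. There are about $\log P$ orders of magnitude, so a pulse can carry about $\log\log P$ nats.

Our mechanism combines signaling on a logarithmic scale, as in [18], with data-independent cover traffic, as in the privacy blanket of [20]. Set

$$\beta=\frac{\sqrt D}{64},\quad u=\log\frac1\beta,\quad w=\frac u\beta,\quad b=\Big\lfloor\tfrac12\log_2\log P\Big\rfloor,\quad M=2^b,\quad T=(M+1)w .$$

Divide $[w,T)$ into $M$ bins $J_\sigma$ of length $w$, indexed by $\sigma\in\{-1,1\}^b$. Define the cover profile on $\mathbb R$ by

$$\psi(y)=\frac1{Mw}\min\{1,e^{-3(y-T)}\}.$$

**Algorithm 1 (Pulse-scale mechanism).** Split the coordinates into blocks of size $b$, padding with zeros. Give each block $n=\lceil8/(\beta D)\rceil$ slots. In each of these slots, independently, do the following.

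1. Device $k$ forms $p_k(\sigma)=\prod_{i=1}^b(1+\sigma_ix_{k,i})/2$ from its block. It sets $g_k=p_k(\sigma)/w$ on $J_\sigma$, and $g_k=0$ outside the bins.
2. It draws a Poisson process on $\mathbb R$ with intensity $(\beta/K)(\psi+g_k)$. For each point $y$ it forms a pulse of magnitude $e^y$ and independent uniform phase. It transmits the sum of the pulses.
3. The server records $\sigma/\beta$ if $\log|Y_t|\in J_\sigma$, and records $0$ if $\log|Y_t|$ is in no bin.

The estimate of a block is the average of its $n$ records.

**Theorem 4 (Performance of Algorithm 1).** *There is an absolute constant $C$ with the following property. Let $\kappa=0$, $D,\delta\in(0,1)$, $0<\epsilon\le1$ and $\log P\ge C/D^2$. Suppose that*

$$K\ge\frac C\epsilon\sqrt{\frac{d\log P}D}\,\log^{5/2}\frac{2Kd}{\delta D}. \tag{6}$$

*Then Algorithm 1 meets the power constraint, is $(\epsilon,\delta)$-DP, and has $\mathrm{Err}\le D$. It uses one round of at most $CD^{-3/2}(1+d/\log\log P)$ slots.*

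*Proof.* See Appendix E.

### C. Optimal Resources

Theorems 3 and 4 together solve $(\Phi)$ in the range where pooling is needed.

**Corollary 1 (Double-Logarithmic Law).** *Fix $D<1/100$. Suppose that the hypotheses of Theorem 4 hold, that $K,d\ge5000$ and $\delta\le K^{-2}$, and that $K\le d/(26\epsilon^2)$. Then*

$$\ell^*=\Theta\Big(1+\frac d{\log\log P}\Big),$$

*with constants that depend only on $D$.*

For fixed $\epsilon$, and for $P$ and $1/\delta$ polynomial in $d$, this covers all $K$ from $\sqrt d\,\mathrm{polylog}(d)$ to a constant multiple of $d$. That is essentially the whole range between the trusted-server and local requirements.

The same reduction limits exact secure aggregation.

**Corollary 2 (Keyless Secure Summation).** *Let $K\ge2$. Let the inputs $U_k$ be independent and uniform on a finite abelian group $\mathcal G$, and let $\theta=\sum_kU_k$. Every protocol satisfies*

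$$I(\theta;V)\le4I(U;V\mid\theta)+15\ell L .$$

*Consequently, protocols that recover the sum with vanishing error probability and leakage $I(U;V\mid\theta)=o(\ell)$ have rate $\limsup\ell^{-1}\log|\mathcal G|\le15L$.*

*Proof.* See Appendix F.

For fixed $\kappa$, this rate is $o(\log P)$, so secure summation has zero degrees of freedom.

## IV. Discussion of the Results

Without privacy, a fixed accuracy needs only $O(1+d/\log P)$ slots. The server samples a constant number of devices per coordinate and collects their rounded values by time division. Power exponential in $d/\ell$ is then enough, in agreement with the capacity constraint of [1].

With privacy, the answer depends on the number of devices. If $K$ is a large multiple of $d/\epsilon^2$, then local noise suffices, and Proposition 1 shows that enough power reduces $\ell$ to one. In the range of Corollary 1, the least sufficient power is $\exp\exp\Theta(d/\ell)$ once $\ell$ and $d/\ell$ are large. The decoder of Algorithm 1 never uses the gains. In this range, therefore, the server's channel knowledge saves only a constant factor in bandwidth.

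The results have the following limits.

- They are scaling laws. The constants are not optimized, and we report no simulations.
- The converse needs a fresh unpredictable component in every gain. It does not cover exactly constant block fading, shared secret keys, private randomness retained across rounds, or several receive antennas.
- Tightness is proved for $\kappa=0$ and fixed $D$. We do not determine the optimal dependence on $\kappa$ or $D$, or whether the square in (4) can be removed.

## V. Conclusion

We determined the exchange rate between power and bandwidth for keyless private FL on a fast Rayleigh fading uplink. When devices must pool their noise, a channel use is worth $\Theta(\log\log P)$ model coordinates, although its capacity is of order $\log P$. The reason is that, up to this small amount, superposition with unpredictable gains behaves like orthogonal access.

## Appendix A: Proof of Lemma 1

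Let $\mu_\theta$ be the law of $S$ given $\theta$. For $r\in\{0,\dots,\Lambda\}^n$, write $|r|=\sum_tr_t$ and

$$B_r(s)=\{s':\|s_t-s'_t\|^2\le e^{r_t}\text{ for every }t\text{ with }r_t<\Lambda\}.$$

Let $R$ be the lexicographically first maximizer of $e^{-|r|}\mu_\theta(B_r(S))$, and put $\iota=-\log\mu_\theta(B_R(S))$. Comparison with $r=(\Lambda,\dots,\Lambda)$ gives $0\le\iota\le n\Lambda$.

*Step 1: the output is informative about $S$.* This step adapts the collision count of [16]. If $X\sim\mathcal{CN}(a,v)$, then $\mathbb Ee^{-|X|^2}\le1/(1+v)$. Conditioning slot by slot gives, for fixed $s$ and $s'$,

$$\mathbb E\exp\Big(-\sum_t|Z_t+h_t^{\mathsf T}(s_t-s'_t)|^2\Big)\le\prod_t\frac1{2+\|s_t-s_t'\|^2}.$$

Write the mutual information as an expected log-likelihood ratio and apply Jensen's inequality over $(h,Z)$. Since $\mathbb E\|Z\|^2=n$,

$$I(S;Y\mid h,\theta)\ge-n-\mathbb E\log\int\prod_t\frac1{2+\|S_t-s'_t\|^2}\,\mu_\theta(ds').$$

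For a given $s'$, let $r_t$ be the least integer in $\{0,\dots,\Lambda-1\}$ with $\|S_t-s'_t\|^2\le e^{r_t}$, or $\Lambda$ if there is none. Then $s'\in B_r(S)$, and the integrand is at most $e^{n-|r|}$. The integral is therefore at most

$$\sum_re^{n-|r|}\mu_\theta(B_r(S))\le(\Lambda+1)^ne^{n-|R|-\iota}.$$

Hence

$$I(S;Y\mid h,\theta)\ge\mathbb E|R|+\mathbb E\iota-2n-n\log(\Lambda+1). \tag{7}$$

*Step 2: the information in $O$.* Write $c_rs$ for the array $(c_{r_t}s_{k,t})$. Given $\theta$, use the reference law in which $r$ is uniform and $W$ has law $q_r=\int\mathcal{CN}(c_rs',I)\,\mu_\theta(ds')$.

The law $q_R$ is at least $e^{-\iota}$ times the normalized mixture over $B_R(S)$. For $s'$ in that set, the divergence of $\mathcal{CN}(c_RS,I)$ from $\mathcal{CN}(c_Rs',I)$ is $\|c_R(S-s')\|^2\le n$. Convexity of divergence gives

$$I(S;O\mid\theta)\le n\log(\Lambda+1)+\mathbb E\iota+n\le2n(\Lambda+1). \tag{8}$$

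*Step 3: what remains after $O$.* Let $v_t=\mathbb E\big[\|S_t-\mathbb E[S_t\mid O]\|^2\mid O\big]$. The gains are independent of $(\theta,S,O)$. Apply the Gaussian maximum-entropy bound to each $Y_t$ given $(h,O)$, and then Jensen's inequality over $\tilde h_t$. This gives

$$\begin{aligned}I(\theta,S;Y\mid h,O)&\le\sum_t\mathbb E\log\big(1+(1+\|m_t\|^2)v_t\big)\\&\le\sum_t\mathbb E\log(1+\|m_t\|^2)+\mathbb E|R|+\sum_t\mathbb E\log(1+e^{-R_t}v_t).\end{aligned} \tag{9}$$

The I-MMSE formula [21] states that $I(X;X+N)=\int_0^1\mathrm{mmse}(X\mid\sqrt\gamma X+N)\,d\gamma$ for square-integrable $X$ and independent $N\sim\mathcal{CN}(0,I)$. The integrand is nonincreasing, so $\mathrm{mmse}(X\mid X+N)\le I(X;X+N)$. Apply this to $X=c_RS$ given $R$, and bound the slots with $R_t=\Lambda$ by their energy. Using (8),

$$\sum_t\mathbb E\,e^{-R_t}v_t\le I(S;W\mid R)+e^{-\Lambda}\mathbb E\|S\|^2\le I(\theta;O)+2n(\Lambda+1)+e^{-\Lambda}\mathbb E\|S\|^2 .$$

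Now use $\log(1+z)\le\log B+z/B$ with $B=8(\Lambda+1)\ge16$. The last sum in (9) is at most

$$n\log\big(8(\Lambda+1)\big)+\frac n4+\frac1{16}\big(I(\theta;O)+e^{-\Lambda}\mathbb E\|S\|^2\big). \tag{10}$$

*Step 4: cancellation.* Expanding $I(S;Y,O\mid\theta,h)$ in its two orders gives

$$I(\theta;Y\mid h,O)+I(S;O\mid\theta,h,Y)=I(\theta,S;Y\mid h,O)+I(S;O\mid\theta)-I(S;Y\mid h,\theta).$$

Substitute (7), the first inequality in (8), and (9)–(10). The terms $\mathbb E|R|$ and $\mathbb E\iota$ cancel. Since $3+\log8+\frac14<5.4$, the lemma follows. ∎

## Appendix B: Proof of Theorem 1

A superscript $j$ refers to the slots of round $j$. Put $F_0=V_0$. In round $j$, apply Lemma 1 to the conditional law of $(\theta,S^j)$ given $F_{j-1}$. This defines $O^j$. Put $F_j=(F_{j-1},O^j,h^j,Y^j)$ and $F=F_J$. The devices never see the variables $O^j$.

Given $U$, the parameter $\theta$ affects $F$ only through the levels. Hence $I(\theta;F)\le I(\theta;U)+\ell\log(\Lambda+1)<\infty$. Define

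$$\mathcal A=\sum_jI(\theta;Y^j\mid h^j,O^j,F_{j-1}),\qquad\mathcal B=\sum_jI(S^j;O^j\mid\theta,h^j,Y^j,F_{j-1}).$$

Average Lemma 1 over $F_{j-1}$ and sum over the rounds. We have $\sum_jI(\theta;O^j\mid F_{j-1})\le I(\theta;F)$ and $e^{-\Lambda}P\le1$. Jensen's inequality gives $\sum_t\mathbb E\log(1+\|m_t\|^2)\le\ell\log(1+\kappa)$. Therefore

$$\mathcal A+\mathcal B+\ell\log(\Lambda+1)\le4\ell L+\tfrac1{16}I(\theta;F). \tag{11}$$

*Leakage of $F$.* The variable $O^j$ is a function of $(\theta,S^j,F_{j-1})$ and of noise that is independent of the execution. Thus

$$I(U;O^j\mid\theta,V,O^{<j})\le I(U,V;O^j\mid\theta,V_j,O^{<j})\le I(S^j;O^j\mid\theta,V_j,O^{<j}).$$

Summing over $j$ gives

$$I(U;F\mid\theta)\le I(U;V\mid\theta)+\mathcal B\le\Delta. \tag{12}$$

*The separable family.* Define $Q_u$ by drawing $V_0$ and then simulating each round as follows.

1. Draw $R^j$ uniformly.
2. Run each device's encoder on its input $u_k$ and the current history, and form $W^j$ by (3).
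3. Draw $(h^j,Y^j)$ from a fixed version of its true conditional law given $(O^j,F_{j-1})$.

As reference measure, take the same simulation with $W^j$ replaced by pure noise. The density of $Q_u$ is then $\prod_k\varphi_k(f,u_k)$, where

$$\varphi_k(f,u_k)=\prod_j\mathbb E\exp\big(\|w_k^j\|^2-\|w_k^j-c_{r^j}S_k^j\|^2\big).$$

Each expectation is over device $k$'s encoder, at input $u_k$ and at the history recorded in $f$. These factors are positive and bounded in $u_k$, so the family is separable.

Under the true law given $(\theta,U,F_{j-1})$, the signals are drawn from the same encoders, because their randomness is fresh. Let $\phi$ be the density of the noise in (3). The density of $O^j$ at $(r,w)$ is

$$\mathbb E\big[\mathbf 1\{R^j=r\}\,\phi(w-c_rS^j)\big]\le\mathbb E\big[\phi(w-c_rS^j)\big].$$

In a round of $n$ slots, the right side is $(\Lambda+1)^n$ times the corresponding density under $Q_U$. The chain rule for divergence now yields

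$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_{F\mid\theta,U}\|Q_U)&\le\ell\log(\Lambda+1)+\sum_jI(\theta,U;h^j,Y^j\mid O^j,F_{j-1})\\&\le\ell\log(\Lambda+1)+\mathcal A+I(U;F\mid\theta).\end{aligned}$$

The second line uses the independence of $h^j$ and $(\theta,O^j)$ given $F_{j-1}$. By (11) and (12), the result is at most $\Delta$. ∎

## Appendix C: Proof of Theorem 2

We may assume $I(U;V\mid\theta)<\infty$. We use two known inequalities. The Gibbs inequality states that

$$\mathbb E_\nu\log g\le\log\mathbb E_\mu g+\mathrm{KL}(\nu\|\mu)$$

for probability laws $\mu,\nu$ and positive $g$. Borell's reverse hypercontractive inequality [22], with correlation $1/\sqrt2$ and exponents $0$ and $1/2$, states that

$$\mathbb E_\xi\log\mathbb E_{\xi'}\,g\Big(\frac{\xi+\xi'}{\sqrt2}\Big)\ge2\log\mathbb E\sqrt{g(\xi)} \tag{13}$$

for positive bounded $g$ and independent standard Gaussian vectors $\xi,\xi'$.

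Take $F$ and $Q_u$ from Theorem 1. For $z\in\mathbb R^d$, define the probability densities

$$Q'_z(f)=\prod_k\mathbb E_{\xi'}\,\varphi_k(f,z+\xi'/\sqrt2),\qquad\bar Q(f)=\mathbb E_{z\sim\mathcal N(0,\frac32I)}\,Q'_z(f).$$

For fixed $f$, put $\Psi(\theta,f)=\mathbb E\big[\sqrt{Q_U(f)}\mid\theta\big]$. Apply (13) to each function $\varphi_k(f,\theta+\cdot)$ and sum over $k$. The $U_k$ are independent given $\theta$, so

$$\mathbb E_\xi\log Q'_{\theta+\xi/\sqrt2}(f)\ge2\log\Psi(\theta,f).$$

Let $\chi(\theta)=\mathrm{KL}\big(\mathcal N(\theta,\frac12I)\,\|\,\mathcal N(0,\frac32I)\big)$. Its mean is $\frac d2\log3$. The Gibbs inequality gives

$$\log\bar Q(f)\ge2\log\Psi(\theta,f)-\chi(\theta)\qquad\text{for all }\theta,f.$$

Using $\bar Q$ as a reference law for $F$, we obtain

$$\begin{aligned}I(\theta,U;F)&\le\mathbb E\,\mathrm{KL}(P_{F\mid\theta,U}\|Q_U)+\mathbb E\log\frac{Q_U(F)}{\bar Q(F)}\\&\le\Delta+2\,\mathbb E\log\frac{\sqrt{Q_U(F)}}{\Psi(\theta,F)}+\frac d2\log3 .\end{aligned}$$

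The last ratio has mean one when $U$ is redrawn from its law given $\theta$ alone. By the Gibbs inequality, its expected logarithm is at most $I(U;F\mid\theta)$. Subtracting $I(U;F\mid\theta)$ from both sides and using $I(U;F\mid\theta)\le\Delta$ gives

$$I(\theta;F)\le\tfrac d2\log3+2\Delta=\tfrac d2\log3+2I(U;V\mid\theta)+8\ell L+\tfrac18I(\theta;F).$$

Rearranging and using $I(\theta;V)\le I(\theta;F)$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

Draw $(\theta,U)$ as in Theorem 2. For $k\le n_0$, let $x_k=\zeta_k\,\mathrm{sign}(U_k)$, where the $\zeta_k$ are independent Bernoulli$(p)$ variables. Let $x_k=0$ for $k>n_0$. Choose the parameters as follows.

- For (4), take $p=1$ and $n_0=\min\{K,\lfloor d/(25\epsilon^2)\rfloor\}$.
- For (5), take $n_0=K$ and $p^2=\min\{1,d/(25K\epsilon^2)\}$.

In both cases $n_0p^2\epsilon^2\le d/25$ and $n_0p\ge200$. In both cases we also obtain a protocol on the inputs $U_k$. In the second case this is because $\zeta_k$ can be drawn in the only round in which device $k$ transmits.

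*Step 1: privacy limits leakage.* As in [23], we convert DP into an information bound. Conditional independence of the $U_k$ gives

$$I(U;V\mid\theta)\le\sum_{k\le n_0}I(U_k;V\mid\theta,U_{-k}).$$

Fix $k$, $\theta$ and $U_{-k}$. Let $P_a$ be the law of $V$ when $x_k=a$. Given $A=\mathrm{sign}(U_k)$, the view has law $pP_A+(1-p)P_0$.

Clip the density of $P_a$ so that it lies between $e^{-\epsilon}$ and $e^\epsilon$ times that of $P_0$. By DP, this removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by only raising, or only lowering, the density toward that of $P_0$. The resulting law $P'_a$ is within total variation distance $\delta$ of $P_a$, and

$$\chi^2(P'_a\|P_0)\le(e^\epsilon-1)(1-e^{-\epsilon})\le2\epsilon^2 .$$

Let $V'$ have law $pP'_A+(1-p)P_0$ given $A$. Since $\mathrm{KL}\le\chi^2$, we have $I(A;V')\le2p^2\epsilon^2$. Couple $V$ and $V'$ so that they differ with probability at most $\delta$. Revealing whether they differ, and using $H(A)\le d$, gives

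$$I(A;V)\le2p^2\epsilon^2+\delta\log(e/\delta)+\delta d .$$

Sum over $k$. Since $\delta\le K^{-2}$ and $K,d\ge5000$,

$$I(U;V\mid\theta)\le0.08d+\frac{1+2\log K+d}K\le0.09d .$$

Theorem 2 now gives $I(\theta;V)\le(0.63+0.27+0.1)d=d$.

*Step 2: limited information forces error.* Let $\tau=\mathbb E[\mathrm{sign}(U_1)\mid\theta]$. Its coordinates are $2\Phi_{\mathcal N}(\theta_i)-1$, where $\Phi_{\mathcal N}$ is the standard normal distribution function. Hence $\tau$ is uniform on $[-1,1]^d$.

Suppose an estimator of $\tau$ from $V$ has mean squared error $s^2$ per coordinate. The maximum-entropy bound gives

$$d\ge I(\tau;V)\ge d\log2-\tfrac d2\log(2\pi es^2).$$

Thus $s\ge\sqrt{2/(\pi e^3)}>0.178$.

Put $\varrho=n_0p/K$. Given $\theta$, the vector $\bar x/\varrho$ has mean $\tau$ and variance at most $1/(n_0p)\le1/200$ per coordinate. Applying the triangle inequality to the estimator $\hat x/\varrho$ gives

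$$0.178\le\frac{\sqrt{\mathrm{Err}}}\varrho+\frac1{\sqrt{200}} .$$

Hence $\mathrm{Err}\ge\varrho^2/100$. The two parameter choices give (4) and (5). ∎

## Appendix E: Proof of Theorem 4

For large $C$ we have $b\ge1$, $M\le\sqrt{\log P}$ and $2T\le3Mw\le\log P$. The number of slots is $\ell=n\lceil d/b\rceil$. It obeys the stated bound, and $\beta\ell\le9d/D$.

*Power.* The sums of pulses converge absolutely almost surely, because $\int e^y(\psi+g_k)\,dy<\infty$. The phases are independent and uniform, so

$$\mathbb E\|S_t\|^2=\frac\beta K\sum_k\int e^{2y}(\psi+g_k)\,dy\le\beta e^{2T}\Big(1+\frac3{2Mw}\Big)\le P .$$

*Accuracy.* Fix a slot. Let $X$ be the sum of the labels $\sigma$ of all transmitted points that lie in a bin. Let $\hat X$ be $\beta$ times the server's record. The cover points have uniformly distributed labels, so $\mathbb EX_i=\beta\bar x_i$.

Call a point *loud* if $y\ge w-u$. Call it *interior* if it lies in a bin at distance at least $u$ from both ends. The number $N$ of loud points is Poisson with mean at most $3\beta$. The expected number of loud points that are not interior is at most

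$$\beta\Big(\frac{4u}w+\frac{u+1/3}{Mw}\Big)\le5\beta^2 .$$

Let $Z'$ be the receiver noise plus all received pulses that are not loud. Then $\mathbb E|Z'|^2\le2e^{2(w-u)}$, so $\Pr(|Z'|\ge e^w)\le2\beta^2$. A given gain has magnitude outside $[2e^{-u},e^u/2]$ with probability at most $8\beta^2$, independently of the points.

Suppose that $|Z'|<e^w$. If $N=0$, then $\hat X=X=0$. If $N=1$, the loud point $y$ is interior, and its gain lies in the above interval, then $e^{y-u}<|Y_t|<e^{y+u}$. In that case $\hat X=X$ again. Therefore $\Pr(N\le1,\hat X\ne X)\le15\beta^2$.

When $N\ge2$ we have $|\hat X_i-X_i|\le N+1\le\frac32N(N-1)$. It follows that

$$\mathbb E|\hat X_i-X_i|\le30\beta^2+\tfrac32(3\beta)^2\le44\beta^2 .$$

Also $\mathbb E\hat X_i^2\le3\beta+2\beta^2\le4\beta$. The slots are independent, so

$$\mathrm{Err}\le(44\beta)^2+\frac4{\beta n}\le D .$$

*Privacy.* Put $H=\log(4K\ell/\delta)$. For large $C$, condition (6) implies

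$$K\epsilon\ge40MH^{5/2}\sqrt{d/D}. \tag{14}$$

Call the gains *good* if, in every slot, all $|h_{k,t}|^2\le H$ and at least $K/4$ devices have $|h_{k,t}|\ge1$. Each device satisfies the latter inequality with probability $1/e$. By Hoeffding's inequality, the gains fail to be good with probability at most $\delta/4+\ell e^{-K/40}\le\delta/2$.

Fix good gains and one slot. The log-magnitudes of the received pulses form a Poisson process with intensity

$$\nu(y)=\frac\beta K\sum_k(\psi+g_k)(y-\log|h_{k,t}|).$$

Their phases are independent and uniform. Hence $Y_t$ is a data-independent randomized function of this process.

Since $\psi$ is nonincreasing, $\nu\ge\beta\psi/4$ for every input. Moreover, $0\le g_k\le M\psi$ and $\psi(y-\log|h_{k,t}|)\le H^{3/2}\psi(y)$. The intensities $\nu,\nu'$ of neighboring inputs therefore differ only on a bounded interval, and they satisfy

$$|\nu-\nu'|\le\gamma\nu',\qquad\int|\nu-\nu'|\le\frac{2\beta}K,\qquad\gamma=\frac{4MH^{3/2}}K .$$

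Let $\alpha=1+2\log(2/\delta)/\epsilon$. Then $2\le\alpha\le3H/\epsilon$, and (14) gives $\alpha\gamma\le1$. Put $z=\nu/\nu'-1$. By the Poisson likelihood formula and Taylor's theorem, the Rényi divergence of order $\alpha$ between the two processes is

$$\frac1{\alpha-1}\int\big[(1+z)^\alpha-1-\alpha z\big]\nu'\le\frac{e\alpha}2\int z^2\nu'\le\frac{3\alpha\gamma\beta}K .$$

Given the gains, the slots are independent. By (14), the total divergence is at most

$$\frac{324MH^{5/2}d}{D\epsilon K^2}\le\frac\epsilon2 .$$

A bound $\rho$ on the Rényi divergence of order $\alpha$ implies $\big(\rho+\frac{\log(1/\delta')}{\alpha-1},\delta'\big)$-DP [24]. Taking $\delta'=\delta/2$ gives $(\epsilon,\delta/2)$-DP conditionally on any good gains. Adding the probability that the gains are not good proves $(\epsilon,\delta)$-DP for the full view. ∎

## Appendix F: Proofs of Proposition 1 and Corollary 2

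*Proposition 1.* Assign device $k$ an independent public uniform coordinate $i_k$. The device draws a sign $\sigma_k$ with mean $a\,x_{k,i_k}$, where $a=\tanh(\epsilon/2)$. This sign is $(\epsilon,0)$-DP. The device transmits $\sqrt{P/K}\,\sigma_k$.

Distinct signal vectors $s,s'$ satisfy $\|s-s'\|^2\ge4P/K$. Their pairwise error probability under maximum-likelihood decoding is at most $\mathbb Ee^{-|h^{\mathsf T}(s-s')|^2/4}\le K/P$. So the server recovers all signs except with probability at most $2^KK/P=1/K$.

The estimator $\frac d{Ka}\sum_k\sigma_ke_{i_k}$ is unbiased, with variance at most $d/(Ka^2)$ per coordinate. Computing it from the decoded signs and clipping to $[-1,1]^d$ gives $\mathrm{Err}\le\min\{4,\ d/(Ka^2)+4/K\}$. ∎

*Corollary 2.* Take $F$ and $Q_u$ from Theorem 1. Each of $U_1$ and $U_{-1}$ is independent of $\theta$. Hence $I(U_1;F)$ and $I(U_{-1};F)$ are each at most $I(U;F\mid\theta)\le\Delta$.

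Under the separable law, the inputs remain independent given $F$. Since $\theta$ is a function of $U$, the chain rule for divergence gives

$$I(U_1;U_{-1}\mid F)\le\mathbb E\,\mathrm{KL}(P_{F\mid U}\|Q_U)\le\Delta .$$

Therefore

$$I(\theta;F)\le I(U;F)=I(U_1;F)+I(U_{-1};F)+I(U_1;U_{-1}\mid F)\le3\Delta .$$

Rearranging proves the first claim. Fano's inequality gives the second. ∎

## References

[1] H. M. Nguyen, N. H. Chu, D. N. Nguyen, D. T. Hoang, V.-D. Nguyen, M. H. Hà, E. Dutkiewicz, and M. Krunz, "Optimal privacy preserving for federated learning in mobile edge computing," arXiv:2211.07166.

[2] N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, and H. B. McMahan, "cpSGD: Communication-efficient and differentially-private distributed SGD," *NeurIPS*, 2018.

[3] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[4] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

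[5] W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, and A. T. Suresh, "The fundamental price of secure aggregation in differentially private federated learning," *ICML*, 2022.

[6] W.-N. Chen, D. Song, A. Özgür, and P. Kairouz, "Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation," *NeurIPS*, 2023.

[7] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289.

[8] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[9] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," arXiv:2002.05151.

[10] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," arXiv:2006.05459.

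[11] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," *IEEE Trans. Inf. Theory*, 2015.

[12] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453.

[13] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[14] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[15] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[16] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541.

[17] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" *IEEE Trans. Inf. Theory*, 2022.

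[18] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, 2003.

[19] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[20] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019.

[21] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[22] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[23] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[24] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.
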